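# Cover Times and the Optimal Order of Convergence of Curvature-aided Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SUCAG method minimizes a strongly convex sum of $N$ functions on $\mathbb R^d$ by passing gradients and Hessians along a random walk. Near the solution, its asymptotic linear rate does not depend on the graph. We determine how fast *any* randomized method can converge if it makes one exact oracle call per step of the walk. For Lipschitz Hessians and a second-order oracle, the optimal error after $k$ steps is $\exp(-2^{(1+o(1))k/\bar t})$ on every irreducible Markov chain, where $\bar t$ is the long-run average time to visit all agents.

Two further results hold for independent uniform sampling and for simple random walks on graphs of bounded degree ratio. Let $t_{\rm cov}$ be the cover time and $\nu=t_{\rm cov}/N$. Removing Hessians from the oracle divides the optimal doubly exponential rate by $\Theta\big((1+d/\nu)/\ln(2+d/\nu)\big)$. Curvature therefore gains an unbounded factor exactly when $d\gg\nu$. For uniformly analytic losses in fixed dimension, the optimal rate per step is $\Theta(\ln(1+\nu)/t_{\rm cov})$ for every fixed oracle order. It is $(1+o(1))\ln\nu/(d\,t_{\rm cov})$ when hitting times are $o(t_{\rm cov})$, and function values suffice to attain it.

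## 1 Introduction

A network of $N\ge2$ agents seeks the solution $\theta^\star$ of
$$\min_{\theta\in\mathbb R^d}F(\theta),\qquad F(\theta):=\frac1N\sum_{i=1}^Nf_i(\theta),\tag{1}$$
where $F$ is strongly convex and only agent $i$ can evaluate $f_i$. In a token method, a single message moves at random through the network, and the agent holding it makes one local evaluation.

Wai, Freris, Nedić and Scaglione [1] proposed such a method, SUCAG, whose token aggregates Hessians as well as gradients. From a good initialization, its asymptotic linear rate depends only on the condition number of $F$. This contrasts with dimension-free lower bounds for first-order methods, which involve the diameter [2] or the hitting time [3] of the graph. It raises two questions. Does the topology still disappear when the walk is used optimally? And how much of the speed is due to curvature?

Incremental methods can be faster than linear. In cyclic order, the Newton-type method of Rodomanov and Kropotov [4] converges quadratically per pass, and incremental quasi-Newton methods converge superlinearly [5], [6]. The available second-order lower bounds do not say what is possible along a walk. Those of [7] restrict the linear algebra a method may perform. Those of [8], [9] concern convex finite sums in the regime polynomial in $1/\epsilon$. The closest is the $\Omega(\log\log(1/\epsilon))$ bound of Arjevani, Shamir and Shiff [10]. It treats one function and deterministic methods in high dimension, and does not identify the leading constant.

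This paper answers both questions on the doubly exponential scale, with lower bounds that allow arbitrary randomization, memory and computation. For Lipschitz Hessians and any irreducible chain, the best possible behavior is to square the error once per cover of the network (Theorem 1). On graphs of bounded degree ratio, the walk pays about $\nu=t_{\rm cov}/N$ visits to a typical agent during a cover. These repeated visits can replace Hessians, up to a constant factor, exactly when $d=O(\nu)$ (Theorem 2). For analytic losses in fixed dimension they raise the optimal order per cover from $2$ to a power of $\nu$ (Theorem 3).

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and the induced operator norms, and $e_1,\dots,e_d$ for the standard basis. The relation $a\sim b$ means $a/b\to1$. Positive constants $c,C$ may change from line to line.

### 1.1 Overview of Lower Bound Techniques

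The classical way to limit the order of an iteration is to perturb the problem by a function that vanishes at every point queried so far. Brent, Winograd and Wolfe [11] did this for scalar root finding, and Woźniakowski [12] for operator equations. We use the same idea, applied to the agent that the walk reaches last in each cover.

Our hard instance may depend neither on the walk nor on the random choices of the method. We therefore draw it from a fixed Gaussian series, as in average-case complexity [13], and use the vanishing functions to show that $\theta^\star$ remains spread out given the answers. The three theorems keep $\theta^\star$ away from three kinds of sets: the query points, their affine hulls, and algebraic hypersurfaces through them. The numbers of repeated visits are controlled through the connection between cover times and the Gaussian free field [14]–[17].

## 2 Token Methods

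The active agents $i_1,i_2,\dots$ form an irreducible Markov chain on $\{1,\dots,N\}$, independent of the instance and of the method. At step $k$, a *method of oracle order $q$* announces an estimate $\theta^k$ and a query point $y^k$. It then receives the exact derivatives of $f_{i_k}$ of orders $0,\dots,q$ at $y^k$. Both points are measurable functions of the earlier answers, a random seed and the activation sequence. Our lower bounds hold even if the whole sequence is known in advance. SUCAG has $q=2$.

Set $s_0=0$, and let $s_j$ be the first time at which every agent has appeared in $(s_{j-1},s_j]$. We call this interval *cover $j$*. Let $n_j$ be the largest number of activations of one agent in it.

An *$m$-fold cover* lasts until every agent has appeared $m$ times. Let $t_m$ be its expected number of activations from the worst starting agent, and let $t_{\rm hit}$ be the largest expected hitting time. Define
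$$t_{\rm cov}:=t_1,\qquad \nu:=\frac{t_{\rm cov}}N\ge1,\qquad \bar t:=\lim_{j\to\infty}\frac{s_j}j,\qquad \bar n:=\max_v\mathbb E[n_1\mid i_1=v].$$
Lemma 1 shows that $\bar t$ is almost surely (a.s.) a constant in $[t_{\rm cov}/2,t_{\rm cov}]$.

Our upper bounds run three classical iterations along the walk. The second is due to Shamanskii [18]; see Brent [19] for its efficiency on a single system of equations.

> **Algorithm 1.** *Input:* an integer $p\ge2$, a point $\theta$, and a small $r\ge\|\theta-\theta^\star\|$. Repeat one of the following phases. After each phase set $r\leftarrow C_0^{p-1}r^p$, with $C_0$ from Appendix B.
>
> **(N)** ($q=2$, $p=2$.) Collect $\nabla F(\theta)$ and $\nabla^2F(\theta)$ in one cover, and take a Newton step.
>
> **(S)** ($q=1$.) Collect $\nabla F$ at $\theta,\theta+re_1,\dots,\theta+re_d$ in a $(d+1)$-fold cover, and form the finite-difference Hessian $\widehat H$. Take $p-1$ steps $\theta\leftarrow\theta-\widehat H^{-1}\nabla F(\theta)$. Each step after the first uses one more cover.
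>
> **(I)** ($q=0$.) Fix $m=\binom{p+d}d$ points $z_a$ in the unit ball that are unisolvent for polynomials of degree $p$. Collect the values $F(\theta+rz_a)$ in an $m$-fold cover, and let $\Pi$ interpolate them. Move to a minimizer of $\|\nabla\Pi\|$ in the ball of radius $r$ about $\theta$.

### 2.1 Distributed Implementation

The token carries $\theta$, $r$, the running sums, a round number and a count of contributions. Each agent remembers how many evaluations it has contributed to the current round, and adds the next one when activated. The round ends when the count is complete. The announced estimate is the output of the last completed phase. In variants (N) and (S) the token holds $O(d^2)$ numbers, as in SUCAG.

## 3 Convergence Analysis

Fix constants $0<\mu<1<L$, $L_H>0$, $R>0$ and $B\ge1$, known to the method.

**A1.** Every $f_i$ is convex and has an $L_H$-Lipschitz Hessian.

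**A2.** $\mu I\preceq\nabla^2F(\theta)\preceq LI$ for all $\theta$.

**A3.** $\|\theta^\star\|\le R$.

Up to scaling, this is the function class of [1] with a bound on the initial distance. Some results use two more assumptions.

**A4** (uniform analyticity). $\|\nabla^nf_i(\theta)\|\le B^nn!$ for all $i$, all $\theta$ and all $n\ge3$.

**A5.** The activations are independent and uniform, or they follow the simple random walk on a connected simple graph whose largest and smallest degrees have ratio at most $D$.

Regularized logistic regression, the test problem of [1], satisfies A4 for a suitable $B$. We measure convergence by
$$\Lambda_k:=\frac1k\ln\ln\Big(e+\frac1{\|\theta^k-\theta^\star\|}\Big).$$
An exponent $\lambda$ is *attained* if some method has $\liminf_k\Lambda_k\ge\lambda$ a.s. on every instance. That method reaches accuracy $\epsilon$ within $(1+o(1))\lambda^{-1}\ln\ln(1/\epsilon)$ steps. Let $\lambda_q$ be the supremum of the exponents attained with oracle order $q$ under A1–A3. Let $\lambda_q^{\rm an}$ be the same supremum under A1–A4.

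**Theorem 1.** *Under A1–A3, for every irreducible chain and every $d$,*
$$\lambda_2=\frac{\ln2}{\bar t}.$$
*Moreover, there is a constant $C$, depending only on $d,\mu,L,L_H,R$, with the following properties.*

1. *Some method with $q=2$ reaches any accuracy $\epsilon<1/e$ within $\log_2\ln(1/\epsilon)+C$ covers.*
2. *There is a distribution of instances on which every method with $q\le2$ satisfies, with probability at least $0.9$,*
$$\|\theta^k-\theta^\star\|\ge t_{\rm cov}^{-C2^j}\qquad\text{for all }j\ge1\text{ and all }k\le s_j.\tag{2}$$

**Theorem 2.** *Under A1–A3 and A5, with implied constants depending only on $D$,*
$$\lambda_1=\Theta\Big(\frac{\ln(2+d/\nu)}{t_{\rm cov}+Nd}\Big),\qquad\text{and hence}\qquad\frac{\lambda_2}{\lambda_1}=\Theta\Big(\frac{1+d/\nu}{\ln(2+d/\nu)}\Big).$$
*Along any sequence of chains and dimensions with $D$ fixed and $t_{\rm hit}+Nd=o(t_{\rm cov})$, we have $\lambda_1\sim\lambda_2$.*

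**Theorem 3.** *Under A1–A5, for every $q\ge0$ and with implied constants depending only on $d,q,D$,*
$$\lambda_q^{\rm an}=\Theta\Big(\frac{\ln(1+\nu)}{t_{\rm cov}}\Big).$$
*Along any sequence of chains with $d,q,D$ fixed and $t_{\rm hit}=o(t_{\rm cov})$,*
$$\lambda_q^{\rm an}\sim\frac{\ln\nu}{d\,t_{\rm cov}}.$$

Two remarks are in order. First, Theorem 1 is consistent with [1]. The limit imposed by the graph is doubly exponential, so it does not show in an asymptotic linear rate. The theorem also applies at finite accuracy: it determines the number of covers needed up to an additive $\log_2\ln t_{\rm cov}+O(1)$.

Second, Theorems 2 and 3 concern the exponent only. The limit $k\to\infty$ is taken before the network grows.

The facts we need about the walk are collected next.

**Lemma 1.**

*(a) For every irreducible chain, $\bar t$ exists a.s. and is constant. It satisfies $\max\{t_{\rm cov}/2,\ t_{\rm cov}-t_{\rm hit}\}\le\bar t\le t_{\rm cov}$. Also $\limsup_j(n_1+\dots+n_j)/j\le\bar n$ a.s.*

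*(b) Under A5, $t_m\le C_D(t_{\rm cov}+Nm)$ and $\bar n\le C_D\nu$, where $C_D\ge1$ depends only on $D$.*

*(c) Under A5 with $D$ fixed, $t_{\rm hit}+Nm=o(t_{\rm cov})$ implies $t_m\sim t_{\rm cov}$.*

### 3.1 Proof of Theorems 1–3

The proof combines one lemma on Algorithm 1 with three impossibility lemmas. All four hold for every irreducible chain, and all lemmas are proved in the appendices.

**Lemma 2.** *Under A1–A3, after a start-up whose number of covers does not depend on the chain, variant (N) attains $\ln2/\bar t$ and satisfies part 1 of Theorem 1. Variant (S) attains $\ln p/(t_{d+1}+(p-2)t_{\rm cov})$. Under A1–A4, variant (I) attains $\ln p/t_m$ with $m=\binom{p+d}d$.*

Call $\lambda$ a *barrier* if there is a distribution of instances on which every method of the given oracle order has $\limsup_k\Lambda_k\le\lambda$ a.s. By Fubini's theorem, no attained exponent exceeds a barrier.

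**Lemma 3.** *For A1–A3 and $q\le2$, the number $\ln2/\bar t$ is a barrier, and part 2 of Theorem 1 holds.*

**Lemma 4.** *For A1–A3, $q=1$, and any $n$ with $\bar n\le n\le d/2$, the number $\dfrac{2n}{d\,\bar t}\ln\dfrac{6d}n$ is a barrier.*

**Lemma 5.** *For A1–A4 and any $q$, the number $\dfrac1{\bar t}\Big(\dfrac{\ln\bar n}d+\ln\big(10d^2(q+1)\big)\Big)$ is a barrier.*

Theorem 1 follows from Lemmas 2 and 3.

For Theorem 2, use (S) with $p=2+\lfloor d/\nu\rfloor$. Then $\ln p\ge\frac12\ln(2+d/\nu)$, and $t_{d+1}+(p-2)t_{\rm cov}=O(t_{\rm cov}+Nd)$ by Lemma 1(b). For the converse, put $n=C_D\nu$.

- If $d\ge2n$, then $t_{\rm cov}\le Nd$, and Lemma 4 gives $\lambda_1=O(\ln(2+d/\nu)/(Nd))$.
- If $d<2n$, then $Nd=O(t_{\rm cov})$, and Lemma 3 gives $\lambda_1=O(1/t_{\rm cov})$.

The last claim follows from $\ln2/t_{d+1}\le\lambda_1\le\lambda_2=\ln2/\bar t$ and Lemma 1(a),(c).

For Theorem 3, use (I) with $p=\max\{2,\lfloor\nu^{1/d}\rfloor\}$. Then $m\le(p+1)^d=O(\nu)$, so $t_m=O(t_{\rm cov})$. Lemma 5 with $\bar n\le C_D\nu$ gives the matching barrier.

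Now suppose $t_{\rm hit}=o(t_{\rm cov})$. Some agent has mean return time at least $N$, so $t_{\rm hit}\ge N-1$ and $\nu\to\infty$. Take $p=\lfloor(\nu/\ln\nu)^{1/d}\rfloor$. Then $\ln p\sim\frac1d\ln\nu$ and $m=o(\nu)$, so $t_m\sim t_{\rm cov}$. The barrier of Lemma 5 is at most $(\frac1d\ln\nu+O(1))/(t_{\rm cov}-t_{\rm hit})$, which matches. ∎

## 4 Examples

The table gives leading-order values as $N\to\infty$. The reciprocal of an exponent is the number of steps per unit of $\ln\ln(1/\epsilon)$. In each row $\bar t=t_{\rm cov}$ by symmetry. The cover time of the torus is from [20], and $t_{\rm hit}=o(t_{\rm cov})$ holds in the first two rows.

| Activation | $t_{\rm cov}$ | $1/\lambda_2$ | $\lambda_2/\lambda_1\to\infty$ iff | $1/\lambda_q^{\rm an}$ ($d,q$ fixed) |
|---|---|---|---|---|
| Independent, or complete graph | $N\ln N$ | $N\log_2N$ | $d\gg\ln N$ | $\dfrac{dN\ln N}{\ln\ln N}$ |
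| Two-dimensional torus | $\dfrac{N\ln^2N}\pi$ | $\dfrac{N\ln^2N}{\pi\ln2}$ | $d\gg\ln^2N$ | $\dfrac{dN\ln^2N}{2\pi\ln\ln N}$ |
| Ring | $\dfrac{N^2}2$ | $\dfrac{N^2}{2\ln2}$ | $d\gg N$ | $\Theta\Big(\dfrac{N^2}{\ln N}\Big)$ |

Cyclic activation is an irreducible chain with $\bar t=N$. For second-order methods under A1–A3, replacing it by independent sampling thus costs a factor asymptotic to $\ln N$. Replacing it by a random walk on the same ring costs a factor asymptotic to $N/2$.

## 5 Conclusions

For Lipschitz Hessians, the linear rate of SUCAG can be improved to one squaring of the error per cover, and no method has a better exponent. On graphs of bounded degree ratio, the quantity $t_{\rm cov}/N$ determines both the dimension beyond which Hessians matter and the gain from analyticity. Our model assumes exact oracle answers and arithmetic. The sharp constant in Theorem 3 when $t_{\rm hit}$ is comparable to $t_{\rm cov}$ remains open, as do the analogues of Theorems 2 and 3 for very uneven degrees.

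## A Proof of Lemma 1

**Part (a).** The maximal number of disjoint intervals in $(k,k']$ that each contain all agents is superadditive. For $k=0$ it equals $\max\{j:s_j\le k'\}$. By Kingman's theorem, its ratio to $k'$ converges a.s. to a constant for the stationary chain, and hence from every starting state.

The length of cover $j$, and so also $n_j$, has uniformly bounded conditional second moment given the earlier covers. By the martingale strong law, bounds on conditional means pass to long-run averages. This gives $\bar t\le t_{\rm cov}$ and the claim about $n_j$.

Let $v$ be the worst starting agent. From $v$ one may first hit any agent $u$ and then cover, so the mean cover length from $u$ is at least $t_{\rm cov}-t_{\rm hit}$. Two consecutive covers contain a visit to $v$ followed by visits to all agents, so their total conditional mean length is at least $t_{\rm cov}$. The two lower bounds on $\bar t$ follow.

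**Parts (b) and (c), independent activations.** Here $t_{\rm cov}=N\sum_{i\le N}1/i$. For $\vartheta>0$, the probability that some agent has fewer than $m$ visits after $k$ steps is at most $N\exp(\vartheta m-(1-e^{-\vartheta})k/N)$. Hence
$$t_m\le1+\frac{N(\ln N+\vartheta m+1)}{1-e^{-\vartheta}}.$$
Taking $\vartheta=1$ gives the bound in (b), and taking $\vartheta$ arbitrarily large gives (c). A stretch of $\lceil2N\ln N\rceil$ steps contains all agents with probability at least $1/2$. Its largest visit count has mean $O(\ln N)$ by the Chernoff bound. Wald's identity gives $\bar n=O(\ln N)$.

**Parts (b) and (c), graphs.** Let $E$ be the edge set. Start the walk at $v$ and give it independent exponential holding times of mean one. The local time at $x$ is the time spent there divided by $\deg x$. Stop when the local time at $v$ reaches $\tau$, and let $\mathcal L_x$ and $V_x$ be the local time and the number of visits at $x$.

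Let $\phi$ be an independent centered Gaussian field with $\phi_v=0$ and with $\mathbb E(\phi_x-\phi_y)^2$ equal to the effective resistance between $x$ and $y$. Put $M=\mathbb E\max_x\phi_x$, which does not depend on $v$. Let $\mathcal R$ be the largest effective resistance. The commute time identity gives $|E|\mathcal R\le t_{\rm hit}\le t_{\rm cov}$. We use three published results.

- The fields $(2\mathcal L_x+\phi_x^2)_x$ and $((\phi_x+\sqrt{2\tau})^2)_x$ have the same law [14].
- $|E|M^2=\Theta(t_{\rm cov})$, with universal constants [15].
- $|E|M^2\sim t_{\rm cov}$ if $t_{\rm hit}=o(t_{\rm cov})$ [17].

The next step adapts Ding's argument for a single cover [16]. Given the sequence of visited vertices, $\mathcal L_x$ has mean $V_x/\deg x$ for $x\ne v$. Put $\kappa^2=4m/\deg_{\min}+2\mathcal R$. If some $x\ne v$ has $V_x<m$, select one such $x$. By Markov's inequality, $2\mathcal L_x+\phi_x^2\le\kappa^2$ with conditional probability at least $1/2$. The identity in law and Gaussian concentration then give
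$$\mathbb P(\exists x\ne v:V_x<m)\le2\,\mathbb P\big(\max_x(-\phi_x)\ge\sqrt{2\tau}-\kappa\big)\le2\exp\Big(-\frac{(\sqrt{2\tau}-M-\kappa)_+^2}{2\mathcal R}\Big).$$
Let $\tau^*$ be the first $\tau$ at which every $x\ne v$ has $m$ visits. Integrating the tail yields $\sqrt{2\mathbb E\tau^*}\le M+\kappa+2\sqrt{\mathcal R}$.

Excursions from $v$ arrive at rate $\deg v$ in local time and have mean length $2|E|/\deg v\le DN$. By Wald's identity, those up to $\tau^*$ take $2|E|\,\mathbb E\tau^*$ steps on average. Another $m$ excursions supply the visits to $v$. Thus
$$\sqrt{t_m}\le\sqrt{|E|}\,M+C\sqrt{t_{\rm hit}+DNm}.$$
Since $t_m\ge t_{\rm cov}$, this proves both claims about $t_m$.

To bound $\bar n$, take $m=1$. For a suitable $\tau=O(t_{\rm cov}/|E|)$, a stretch of local time $\tau$ covers the graph with probability at least $1/2$. Successive stretches are independent and identically distributed. In one stretch, $\mathbb EV_v\le1+\tau\deg v$. Jensen's inequality and the identity in law give
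$$\mathbb E\max_{x\ne v}V_x\le\deg_{\max}\mathbb E\max_x\mathcal L_x\le\deg_{\max}\big(2\tau+\mathbb E\max_x\phi_x^2\big)\le2\deg_{\max}(\tau+M^2+\mathcal R).$$
Both means are $O(\nu)$, because $\deg_{\max}/|E|\le2D/N$. Wald's identity gives $\bar n=O(\nu)$. ∎

## B Proof of Lemma 2

For the start-up, evaluate $F$ on a finite $\delta$-net of the ball of radius $R$, using one cover per point. By A2, the best point is within $\delta\sqrt{L/\mu}$ of $\theta^\star$. We may thus begin with $r$ as small as we wish. We check that a phase reduces the error bound from $r$ to $C_0^{p-1}r^p$.

For (N), this is the usual Newton estimate with $C_0=L_H/(2\mu)$.

For (S), we have $\|\widehat H-\nabla^2F(\theta)\|\le\sqrt d\,L_Hr/2$, so $\|\widehat H^{-1}\|\le2/\mu$ for small $r$. A step from a point within $r$ of $\theta^\star$ multiplies the error vector by $\widehat H^{-1}(\widehat H-\bar H)$, where $\bar H$ is an average of Hessians within $r$ of $\theta^\star$. This matrix has norm at most $C_0r<1$, with $C_0=(\sqrt d+4)L_H/\mu$.

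For (I), let $T$ be the Taylor polynomial of $F$ of degree $p$ at $\theta$. On the ball of radius $r$, A4 gives $|F-T|\le Cr^{p+1}$ and $\|\nabla F-\nabla T\|\le Cr^p$. Since $\Pi-T$ interpolates $F-T$, rescaling to the unit ball gives $\|\nabla\Pi-\nabla F\|\le C_1r^p$ there. The ball contains $\theta^\star$, so the new point has $\|\nabla\Pi\|\le C_1r^p$. Its error is therefore at most $2C_1r^p/\mu$, and we take $C_0^{p-1}=2C_1/\mu$.

Starting with $C_0r\le1/e$, the error after $n$ phases is at most $C_0^{-1}\exp(-p^n)$. For (N), the phases are covers, and both claims follow. For (S) and (I), the conditional mean length of a phase is at most $t_{d+1}+(p-2)t_{\rm cov}$ and $t_m$ respectively. The martingale strong law gives the stated exponents. ∎

## C Gaussian Instances

In Appendices C–F we fix the seed of the method and an activation sequence for which the limits in Lemma 1(a) hold. In particular, $s_j=O(j)$. Let
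$$f_i(\theta)=\tfrac12\|\theta\|^2+\alpha g_i(\theta),\qquad g_i=\sum_\iota\xi_{i,\iota}\psi_\iota,$$
with independent standard normal $\xi_{i,\iota}$. We use two families $(\psi_\iota)$.

**Dyadic family.** Fix a smooth $\chi$ that equals $1$ on $[-1,1]^d$ and is supported in $(-2,2)^d$. Take the functions
$$8^{-\ell}\ell^{-2}\chi(z)z^\beta,\qquad z=2^\ell\theta-\omega,$$
for $\ell\ge1$, $\omega\in\mathbb Z^d$ with $\|\omega\|_\infty\le2^{\ell+1}$, and monomials $z^\beta$ of degree at most $2$. The *cell* $(\ell,\omega)$ is the cube $\{\|z\|_\infty\le2\}$, and its *core* is $\{\|z\|_\infty<1\}$.

Put $|g|_*=\max_{1\le n\le3}\sup_\theta\|\nabla^ng\|/n!$. At level $\ell$, boundedly many cells meet any point, the derivatives up to order three are $O(\ell^{-2})$, and the largest coefficient has mean $O(\sqrt\ell)$. Hence $g_i\in C^3$ a.s. and $\mathbb E|g_i|_*<\infty$.

**Trigonometric family.** Take $e^{-2\|\omega\|_1}(\cos\langle\omega,\theta\rangle+\sin\langle\omega,\theta\rangle)$ for $\omega\in\mathbb Z^d$, and put $|g|_*=\sup_{n\ge1}\sup_\theta\|\nabla^ng\|/n!$. From $x^n\le n!\,e^x$ we get $|g_i|_*\le\sqrt2\sum_\omega|\xi_{i,\omega}|e^{-\|\omega\|_1}$, which has finite mean.

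In both cases set
$$\eta=\min\Big\{\frac1{10},\frac{1-\mu}2,\frac{L-1}2,\frac{L_H}6,R\Big\},\qquad\alpha=\frac\eta{2N\max\{1,\mathbb E|g_1|_*\}}.$$
The event $\mathcal G=\{\alpha|g_i|_*\le\eta\text{ for all }i\}$ has probability at least $1/2$. On $\mathcal G$ we have $\|\theta^\star\|\le\eta$ and $\|\nabla^2F-I\|\le1/5$, and A1–A3 hold. For the trigonometric family A4 holds too. The hard distribution is the law conditioned on $\mathcal G$. The probabilities below refer to the unconditioned law.

Let $\mathcal F_j$ be generated by the answers before step $s_j$. All query points and estimates through step $s_j$ are $\mathcal F_j$-measurable. The agent $w_j:=i_{s_j}$ has so far answered only in covers $1,\dots,j-1$.

Call a nonzero, $\mathcal F_j$-measurable finite combination $h=\sum h_\iota\psi_\iota$ *hidden* if $\sum h_\iota^2\le1$ and its derivatives of orders $0,\dots,q$ vanish at all queries to $w_j$ in those covers.

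Given the earlier answers, each answer is a finite list of fixed linear forms in $\xi$ with square-summable coefficients. By induction, $\xi$ is Gaussian given $\mathcal F_j$, and it remains standard in the directions orthogonal to these forms. The coefficient vector of a hidden $h$ is such a direction for $w_j$. So, given $\mathcal F_j$,
$$F=F_0+\gamma\zeta h,\qquad\gamma=\frac{\alpha}{N(\sum h_\iota^2)^{1/2}}\ge\frac\alpha N,\tag{3}$$
where $\zeta$ is standard normal and independent of the remaining part of $\xi$, which determines $F_0$.

**Lemma 6.** *Let $h$, the unit vector $u$, the numbers $b\in\mathbb R$ and $\rho,\sigma>0$, and the open set $S$ be $\mathcal F_j$-measurable.*

*(a) If $h$ is hidden, the conditional probability that $\mathcal G$ holds together with*
$$|\langle u,\theta^\star\rangle-b|\le\rho\qquad\text{and}\qquad|\langle u,\nabla h(\theta^\star)\rangle|\ge\max\{\sigma,\tfrac12\|\nabla h(\theta^\star)\|\}$$
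*is at most $2N\rho/(\alpha\sigma)$.*

*(b) If $\operatorname{Cov}(\nabla F(z)\mid\mathcal F_j)\succeq\sigma^2I$ for all $z\in S$, then $\mathbb P(\mathcal G,\ \theta^\star\in S\mid\mathcal F_j)\le\sigma^{-d}\operatorname{vol}S$.*

*Proof.* (a) Condition on everything except $\zeta$. Suppose that the event occurs for two values $\zeta,\zeta'$, with minimizers $\theta,\theta'$. Evaluating the gradient of the first objective at $\theta'$ gives
$$\bar H(\theta'-\theta)=\gamma(\zeta-\zeta')\nabla h(\theta'),$$
where $\|\bar H-I\|\le1/5$, and so $\|\bar H^{-1}-I\|\le1/4$. It follows that
$$2\rho\ge|\langle u,\theta'-\theta\rangle|\ge\gamma|\zeta-\zeta'|\,\sigma/2.$$
Thus $\zeta$ is confined to an interval of length $4\rho/(\gamma\sigma)$, and its density is below $1/2$.

(b) This is the standard Kac–Rice upper bound. On $\mathcal G$ we have $\|\nabla F(z)\|\le2\|z-\theta^\star\|$. With $v_r$ the volume of a ball of radius $r$,
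$$\mathbf 1\{\mathcal G,\ \theta^\star\in S\}\le\liminf_{r\to0}\frac1{v_r}\int_S\mathbf 1\{\|\nabla F(z)\|\le2r\}\,dz.$$
Apply Fatou's lemma and the density bound $(2\pi\sigma^2)^{-d/2}$, noting that $2<\sqrt{2\pi}$. ∎

The bases and polynomials chosen below come from finite linear systems. We choose them measurably by a fixed elimination rule.

## D Proof of Lemma 3

Use the dyadic family. For $j\ge1$, let $Y_j$ consist of the origin and the query points through step $s_j$. Let $Y_j'$ also include the estimates through that step, so $|Y_j'|\le3s_j$. Write the $\ell_\infty$-distances from $\theta^\star$ to these sets as $2^{-a_j}$ and $2^{-a_j'}$. On $\mathcal G$ we have $0\le a_j\le a_j'$. Put $Y_0=\emptyset$ and $a_0=0$.

Fix $\delta\in(0,1)$. For $j,\ell\ge1$ and $y\in Y_j'$, let $\omega$ be a lattice point nearest to $2^\ell y$. If the cell $(\ell,\omega)$ exists and misses $Y_{j-1}$, then $h=8^{-\ell}\ell^{-2}\chi(z)z_1$ is hidden. On the core, $\nabla h=4^{-\ell}\ell^{-2}e_1$. Apply Lemma 6(a) with
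$$u=e_1,\qquad b=\langle e_1,y\rangle,\qquad\sigma=4^{-\ell}\ell^{-2},\qquad\rho=\rho_{j,\ell}:=\frac{\alpha\delta}N\,4^{-\ell}\ell^{-4}s_j^{-3}.$$
The resulting events have total probability at most $\sum_{j,\ell}6\delta\,\ell^{-2}s_j^{-2}\le17\delta$.

Suppose that $\mathcal G$ holds and none of these events occurs. Proceed by induction on $j$, and take $\ell=\lceil a_{j-1}\rceil+2$. Assume that some $y\in Y_j'$ has $\|y-\theta^\star\|_\infty\le\rho_{j,\ell}$. Since $\rho_{j,\ell}<2^{-\ell-1}$, the associated cell exists and has $\theta^\star$ in its core. The cell lies within $\ell_\infty$-distance $3\cdot2^{-\ell}<2^{-a_{j-1}}$ of $\theta^\star$, so it misses $Y_{j-1}$. An excluded event then occurs, a contradiction. Therefore, for all $j$,
$$a_j\le a_j'\le2a_{j-1}+4\log_2(a_{j-1}+3)+6+\log_2\frac{Ns_j^3}{\alpha\delta}.\tag{4}$$

Suppose that the last two terms sum to at most $C(b+j)$ for some $b\ge1$. Then (4) first gives $a_j\le6a_{j-1}+C(b+j)$, so $a_j\le Cb\,6^j$. Substituting this into the logarithm gives $a_j'\le2a_{j-1}+C(b+j)$, and hence
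$$a_j'\le Cb\,2^j.$$

Letting $\delta\downarrow0$ shows that, a.s. on $\mathcal G$, (4) holds for some $\delta>0$. So $a_j'=O(2^j)$. Since $j/k\to1/\bar t$ for $s_{j-1}<k\le s_j$, the barrier follows.

For (2), take $\delta=1/400$. Given $\mathcal G$, (4) fails with probability at most $34\delta$. Now let the activation sequence be random again. Since $\mathbb Es_j\le jt_{\rm cov}$, we have $s_j\le j^3t_{\rm cov}/\delta$ for all $j$, except with probability $2\delta$. As $\alpha=c/N$ and $2\le N\le t_{\rm cov}$, we may then take $b=\log_2t_{\rm cov}$. The total failure probability is at most $36\delta<0.1$. ∎

## E Proof of Lemma 4

We keep the notation of Appendix D and put $A_j=a_j+j$. By (4), a.s. on $\mathcal G$,
$$A_j\le a_j'+j\le3A_{j-1}\qquad\text{for all large }j.\tag{5}$$
Call a pair $1\le j_0<j$ *short* if $n_{j_0+1}+\dots+n_j<d/2$. We claim that, a.s. on $\mathcal G$,
$$A_j\le4(j-j_0+1)A_{j_0}\qquad\text{for all short pairs with }j_0\text{ large}.\tag{6}$$
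Thus the number of correct digits grows only linearly until some agent has been queried $d/2$ more times.

**Excluded events.** Fix a short pair, a point $y\in Y_{j_0}$, and a cell $(\ell,\omega)$ that misses $Y_{j_0}$ and has $\|2^\ell y-\omega\|_\infty\le9$. For $j_0\le j'\le j$, let $W_{i,j'}$ be the span of the vectors $y^k-y$ over the queries to agent $i$ in covers $j_0+1,\dots,j'$. Its dimension is less than $d/2$. Define
$$\rho_{j_0}=2^{-\ell},\qquad\rho_{j'}=2^{-2\ell-j'}\rho_{j'-1}.$$

Put $W=W_{w_j,j-1}$. For each agent $i$, choose a unit vector $u$ orthogonal to $W+W_{i,j}$, and extend it to an orthonormal basis of $W^\perp$. For each $v$ in this basis, including $v=u$, let
$$h(\theta)=c_d\,2^{-\ell}\ell^{-2}\chi(2^\ell\theta-\omega)\,\langle u,\theta-y\rangle\langle v,\theta-y\rangle.$$
This equals $c_d8^{-\ell}\ell^{-2}\chi(z)$ times a quadratic in $z$ whose coefficients are bounded in terms of $d$. So its coefficient norm is at most $1$ for a small $c_d>0$. Both $h$ and $\nabla h$ vanish on $Y_{j_0}$ and on $y+W$. Since $q=1$, the function $h$ is hidden.

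Apply Lemma 6(a) with $b=\langle u,y\rangle$, $\rho=\rho_j$ and $\sigma=c_d2^{-\ell}\ell^{-2}\rho_{j-1}/\sqrt d$. The event has probability at most $C\ell^22^{-\ell-j}$, where $C$ may depend on $N$ and $d$. Summing over $j_0,y,\ell,\omega,i,v$ gives $Cjs_j2^{-j}$. By the Borel–Cantelli lemma, a.s. none of these events occurs for large $j$.

**Proof of (6).** Work on $\mathcal G$ with $j_0$ large. Let $y$ be a point of $Y_{j_0}$ nearest to $\theta^\star$ in $\ell_\infty$. Take $\ell=\lceil a_{j_0}\rceil+2$, and let $\omega$ be nearest to $2^\ell\theta^\star$. This cell has $\theta^\star$ in its core, misses $Y_{j_0}$, and satisfies $\|2^\ell y-\omega\|_\infty\le9$. With $x=\theta^\star-y$, we show by induction that
$$\operatorname{dist}(x,W_{i,j})\ge\rho_j\qquad\text{for every }i,$$
as long as $(j_0,j)$ is short. For $j=j_0$ this reads $\|x\|\ge2^{-\ell}$, which holds.

For the inductive step, fix $i$ and take the basis vector $v$ that maximizes $|\langle v,x\rangle|$. The hypothesis for agent $w_j$ gives $|\langle v,x\rangle|\ge\rho_{j-1}/\sqrt d$. Also
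$$\nabla h(\theta^\star)=c_d2^{-\ell}\ell^{-2}\big(\langle v,x\rangle u+\langle u,x\rangle v\big).$$
Whether $v=u$ or $v\perp u$, the gradient condition of Lemma 6(a) holds. Since the event is excluded, $|\langle u,x\rangle|>\rho_j$. As $u\perp W_{i,j}$, the induction is complete.

Every query in covers $j_0+1,\dots,j$ lies in some $y+W_{i,j}$. Hence
$$a_j\le\log_2\sqrt d+\ell+(j-j_0)(2\ell+j).$$
For $j_0\ge d+3$, both $\ell$ and $\log_2\sqrt d$ are at most $A_{j_0}$, and $j\le j_0+d/2\le2A_{j_0}$. This proves (6).

**Counting groups.** Starting from a large index, divide the covers into consecutive groups. Close a group as soon as the sum of its $n_j$ reaches $d/2$. By (5) and (6), a group of $J$ covers, complete or not, multiplies $A$ by at most $12J$.

The number $G$ of groups begun by cover $j$ satisfies $G/j\le2n/d+o(1)$ by Lemma 1(a). Concavity of the logarithm gives $\ln A_j\le O(1)+G\ln(12j/G)$. The function $x\ln(12/x)$ is increasing on $(0,4)$, so
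$$\limsup_j\frac{\ln A_j}j\le\frac{2n}d\ln\frac{6d}n.$$
By (5), the same bound holds for $a_j'$. Dividing by $\bar t$ proves the lemma. ∎

## F Proof of Lemma 5

Use the trigonometric family. The degree of a trigonometric polynomial is the largest $\|\omega\|_1$ among its frequencies. By Parseval's identity, a trigonometric polynomial $h$ of degree at most $n$ has coefficient norm at most $e^{2n}\sup|h|$.

**Polynomials through the queries.** Let $p_j=\lceil d\,n_j^{1/d}\rceil$. Then $\binom{p_j+d}d\ge(1+p_j/d)^d>n_j$. Write $\sin y$ for the coordinatewise sine. For each agent $i$ there is thus a nonzero polynomial $P_{i,j}$ of degree at most $p_j$ that vanishes at $\sin y$ for every query $y$ to $i$ in cover $j$. Normalize it by $\max_{[-1,1]^d}|P_{i,j}|=1$. Then $Q_{i,j}(\theta):=P_{i,j}(\sin\theta)$ is an $\mathcal F_j$-measurable trigonometric polynomial of degree at most $p_j$, bounded by $1$.

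The Brudnyi–Ganzburg inequality [21] states that
$$\max_K|P|\le\Big(\frac{4d\operatorname{vol}K}{\operatorname{vol}S}\Big)^p\sup_S|P|$$
for a convex body $K\subset\mathbb R^d$, a subset $S$ of positive measure, and a polynomial $P$ of degree at most $p$. The sine map is injective on $(-1,1)^d$, with Jacobian at least $2^{-d}$. So for all $\tau>0$,
$$\operatorname{vol}\{\theta\in(-1,1)^d:|Q_{i,j}(\theta)|<\tau^{p_j}\}\le4^{d+1}d\,\tau.\tag{7}$$

For a parameter $b_0\ge0$, define
$$b_j=b_0+j+3d(q+1)\sum_{1\le j'<j}p_{j'}b_{j'},$$
and the open sets
$$O_j=\big\{z\in(-1,1)^d:\ |Q_{i,j'}(z)|>e^{-p_{j'}b_{j'}}\text{ for all }i\text{ and all }1\le j'<j\big\}.$$

**Variance on $O_j$.** Let $U=\prod_{j'<j}Q_{w_j,j'}^{\,q+1}$. For a point $z$ and a unit vector $v$, put
$$h(\theta)=U(\theta)\sum_{a=1}^dv_a\sin(\theta_a-z_a).$$
Its derivatives up to order $q$ vanish at all earlier queries to $w_j$, and $\langle v,\nabla h(z)\rangle=U(z)$. Its coefficient norm is at most $\sqrt d\exp\big(2+2(q+1)\sum_{j'<j}p_{j'}\big)$. After division by this bound, $h$ is hidden.

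Since $b_{j'}\ge1$, (3) shows that $\operatorname{Cov}(\nabla F(z)\mid\mathcal F_j)\succeq\sigma_j^2I$ for all $z\in O_j$, where
$$\sigma_j=\frac\alpha{e^2N\sqrt d}\exp\Big(-3(q+1)\sum_{1\le j'<j}p_{j'}b_{j'}\Big).$$

**Induction over covers.** Let $S_j$ be the set of $z\in O_j$ for which either

- $|Q_{i,j}(z)|<(2e^{-b_j})^{p_j}$ for some $i$, or
- $\|z-\theta^k\|<e^{-b_j}$ for some $k\le s_j$.

This set is open and $\mathcal F_j$-measurable. By (7) and $N\le s_j$, its volume is at most $Cs_je^{-b_j}$. Lemma 6(b) gives
$$\sum_j\mathbb P(\mathcal G,\ \theta^\star\in S_j)\le C\sum_js_je^{-b_j}\sigma_j^{-d}\le Ce^{-b_0}\sum_js_je^{-j},$$
with $C$ independent of $b_0$. The right side tends to zero as $b_0\to\infty$. Hence, a.s. on $\mathcal G$, there is an integer $b_0$ for which $\theta^\star$ lies in no $S_j$.

Now $\theta^\star\in O_1$ and $O_j\setminus S_j\subset O_{j+1}$. So $\theta^\star\in O_j\setminus S_j$ for every $j$, and therefore
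$$\|\theta^k-\theta^\star\|\ge e^{-b_j}\qquad\text{for all }k\le s_j.$$
Finally, $p_j\le2d\,n_j^{1/d}$ gives
$$b_{j+1}=b_j+1+3d(q+1)p_jb_j\le10d^2(q+1)\,n_j^{1/d}\,b_j.$$
By concavity of the logarithm and Lemma 1(a),
$$\limsup_j\frac{\ln b_j}j\le\frac{\ln\bar n}d+\ln\big(10d^2(q+1)\big).$$
Dividing by $\bar t$ proves the lemma. ∎
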